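# Norm-Closure Formulae for the Subdifferential of the Supremum of Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hantoute and López gave a formula for the subdifferential of the supremum $f$ of a family of convex functions on $\mathbb R^p$. We study when it holds in a Banach space $X$ with the norm closure and without finite-dimensional sections. Assume that the family is countable, or that $X$ is weak\* sequentially dense in its bidual (for instance, separable and not containing $\ell_1$). If $f$ is finite and continuous at some point relative to the closed affine hull of its domain, the formula holds on the whole domain if and only if its right-hand side is non-empty at every relative interior point. If $f$ is only lower semicontinuous, the formula with $\varepsilon$-normal sets holds as soon as its right-hand side is non-empty throughout the domain. With weak\* closures, both statements are true for every Banach space and every index set. They follow from a distance estimate with optimal constant. The second one applies to every supremum of continuous convex functions that is attained on its domain. A separable space admits the norm estimate for all families exactly when it does not contain $\ell_1$.

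*Keywords:* Subdifferential, supremum function, norm closure, James boundary, Simons' inequality

*Mathematics Subject Classification:* 52A41, 46N10, 46B20, 90C25

## 1. Introduction

Let $f_t:X\to\mathbb R\cup\{+\infty\}$, $t\in T\neq\emptyset$, be convex functions on a real Banach space. Set $f:=\sup_{t\in T}f_t$ and assume that $D:=\operatorname{dom}f$ is non-empty. A basic problem of convex analysis is to recover $\partial f(z)$ from the sets
$$T_\varepsilon(z):=\{t\in T: f_t(z)\ge f(z)-\varepsilon\},\qquad A_\varepsilon(z):=\bigcup_{t\in T_\varepsilon(z)}\partial_\varepsilon f_t(z).$$
Continuity points of $f$ were treated by Valadier [19] and Volle [20]. For $X=\mathbb R^p$ and lower semicontinuous (lsc) functions $f_t$, Hantoute and López [7, Proposition 4.1] proved that, at every $z\in D$,
$$\partial f(z)=\bigcap_{\varepsilon>0}\operatorname{cl}\big(\operatorname{co}A_\varepsilon(z)+\mathrm N_D(z)\big).\tag{1}$$
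Hantoute, López and Zălinescu [8, Theorem 4] extended this to locally convex spaces, under the condition $\operatorname{cl}f=\sup_t\operatorname{cl}f_t$, in the form
$$\partial f(z)=\bigcap_{\varepsilon>0,\ L}\operatorname{cl}^*\big(\operatorname{co}A_\varepsilon(z)+\mathrm N_{L\cap D}(z)\big).\tag{2}$$
Here $\operatorname{cl}^*$ is the weak\* closure, and $L$ runs over the finite-dimensional subspaces containing $z$.

Since $\mathrm N_{L\cap D}(z)\supset L^\perp$, formula (2) approximates a subgradient only on $L$, even when it is written with the strong closure (cf. [4]). The subspaces can be dropped under conditions on the domain, such as a non-empty relative interior [8]. Further validity conditions and other systems of sections appear in [10], [11] and [14]. Caro and Hantoute [1] recently replaced the normal cones by weighted $\varepsilon$-subdifferentials of the non-active functions. Once the sections are removed, these general formulae use the weak\* closure, which agrees with the norm closure on all convex sets only in reflexive spaces.

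This paper gives a criterion for removing both the sections and the weak\* closure. From now on, $\operatorname{cl}$ of a set denotes its norm closure. Along with (1) we consider
$$\partial f(z)=\bigcap_{\varepsilon>0}\operatorname{cl}\big(\operatorname{co}A_\varepsilon(z)+\mathrm N^\varepsilon_D(z)\big),\tag{3}$$
and the condition

**(S)** *$T$ is countable, or every element of $X^{**}$ is the weak\* limit of a sequence in $X$.*

Under (S), we show that a formula which produces one subgradient at each point produces all of them:

- If $f$ is relatively continuous (defined below), then (1) holds on $D$ if and only if its right-hand side is non-empty on $\operatorname{ri}D$.
- If $f$ is lsc, with an arbitrary domain, then (3) holds on $D$ whenever its right-hand side is non-empty on $D$.

With weak\* closures, (S) is not needed. For lsc functions on $\mathbb R^p$ the hypotheses of the first statement are automatic and one recovers [7], so the gain is in infinite dimensions. There, neither formula holds unconditionally.

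The method comes from the theory of James boundaries. For a bounded family of linear functions with attained supremum, and $z=0$, the norm formula is due to Rodé [17] and Godefroy [6]. We use the coverings by weak\* compact convex sets of Fonf and Lindenstrauss [5], which have one-sided versions in [2]. The successive near-minimizations in Section 2 go back to Pryce [15] and Simons [18]. Moors and White [12, Theorem 4.13] used them to prove a James theorem for continuous convex functions on open sets. What we add is the treatment of extended-valued functions, whose domain may be non-closed and without relative interior, and the resulting estimate for suprema.

Section 2 concerns a single convex function. Section 3 contains the main estimate, Proposition 3.2, and the criteria above. Section 4 treats attained suprema and tests the hypotheses. Section 5 recovers the formula of [7] and derives a formula of Valadier type.

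We write $\mathbb B$ and $\mathbb B^*$ for the closed unit balls of $X$ and $X^*$, and $\sigma_G$ and $\mathrm I_G$ for the support and indicator functions of a set $G$. For $\varepsilon\geq0$ and $x\in\operatorname{dom}h$,
$$\partial_\varepsilon h(x):=\{a\in X^*: h(w)\ge h(x)+\langle a,w-x\rangle-\varepsilon\ \text{ for all }w\in X\}.$$
We set $\mathrm N_D^\varepsilon(x):=\partial_\varepsilon \mathrm I_D(x)$ and $\mathrm N_D(x):=\mathrm N_D^0(x)$. For $U,V\subset X^*$, let
$$\operatorname{gap}(U,V):=\inf\{\|u-v\|:u\in U,\ v\in V\},\qquad d(u,V):=\operatorname{gap}(\{u\},V),$$
with $\inf\emptyset=+\infty$.

The set $\operatorname{ri}D$ is the interior of $D$ relative to its closed affine hull. We call $f$ *relatively continuous* if it is bounded above on a neighborhood, in that hull, of some point of $\operatorname{ri}D$. The same then holds at every $y\in\operatorname{ri}D$, and $\partial f(y)\ne\emptyset$. Relative continuity is automatic in $\mathbb R^p$, and also when $f$ is lsc and $\operatorname{ri}D\ne\emptyset$.

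We use four known results.

- **(F1)** If $G\subset X$ is convex, $0\in G$ and $r>0$, then $\sigma_{G\cap r\mathbb B}(c)=\min_{v\in X^*}\{\sigma_G(v)+r\|c-v\|\}$ for all $c\in X^*$ [21, Theorem 2.8.7].
- **(F2)** If $P\subset X$ and $K\subset X^*$ are non-empty and convex, and $K$ is weak\* compact, then $\inf_{x\in P}\max_{c\in K}\langle c,x\rangle=\max_{c\in K}\inf_{x\in P}\langle c,x\rangle$ [21, Theorem 2.10.2].
- **(F3)** A separable Banach space containing no isomorphic copy of $\ell_1$ is weak\* sequentially dense in its bidual [13].
- **(F4)** If $X$ contains a copy of $\ell_1$, some weak\* compact convex subset of $X^*$ is not the norm-closed convex hull of its extreme points [9].

The next lemma supplies a substitute for a relative interior point.

**Lemma 1.1.** *Let $f$ be proper, convex and lsc, and let $z\in D$ and $r>0$. Suppose that $\partial f(y)\ne\emptyset$ for all $y\in D\cap(z+r\mathbb B)$. Then $f$ is bounded above on $(\operatorname{cl}D)\cap(y_0+r_0\mathbb B)$ for some $y_0\in D$ and $r_0>0$.*

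**Proof.** Suppose not. By lower semicontinuity, $f$ is then unbounded above on every non-empty relatively open subset of $D$. Starting from $y_1:=z$, we construct $y_n\in D$ and $0<r_n\le4^{-n}$, with $r_1\le r/2$ and $r_{n+1}\le r_n/2$, such that
$$f\ge f(y_n)-2^{-n}\ \text{ on } y_n+2r_n\mathbb B,\qquad \|y_{n+1}-y_n\|\le r_n,\qquad f(y_{n+1})=f(y_n)+2^{-n}.$$
Given $y_n$, lower semicontinuity provides $r_n$. Next take $x\in D$ with $\|x-y_n\|<r_n$ and $f(x)>f(y_n)+2^{-n}$. Being finite, convex and lsc on the segment $[y_n,x]$, the function $f$ is continuous on it. So this segment contains a suitable $y_{n+1}$.

The sequence converges to a point $y$ with $\|y-y_n\|\le2r_n$ for all $n$, and $f(y)\le f(z)+1$. Hence $y\in D\cap(z+r\mathbb B)$, and there is some $a\in\partial f(y)$. Since $f(y)\ge f(y_{n+1})-2^{-n-1}$, we get
$$2^{-n-1}\le f(y)-f(y_n)\le\langle a,y-y_n\rangle\le2\|a\|4^{-n}\quad\text{for all }n,$$
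which is impossible. □

## 2. Subgradients of a convex function near a minimizer

In this section we prove an inequality of Simons type for extended-valued convex functions.

**Proposition 2.1.** *Let $f$ be convex with $f(0)=0\le f$. Let $(x_n)$ be a bounded sequence in $\mathbb R_+D$, and let $Q$ be its closed convex hull. Assume that $f$ is bounded above on $e+\theta Q$ for some $e\in D$ and $\theta>0$. Then, for every $\eta>0$ and $\delta\in\,]0,1/2]$, there is $y\in D$ such that*

*(i) $\|y\|\le\delta$ and $f(y/\delta)\le1$;*

*(ii) $y=\mu e+(1-\mu)x$ for some $\mu\in\,]0,1[$ and $x\in D$;*

*(iii) $\limsup_n\langle a,x_n\rangle\ge-\eta$ for every $a\in\partial f(y)$.*

**Remark (before the proof).** An infinite convex combination of the $x_n$ need not belong to $\mathbb R_+D$. Adding a small multiple of $e$ absorbs its tail.

**Proof.** Put $\gamma:=\eta/(4+4f(e))$, $\tau:=\gamma\theta/3$, and
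$$E_n:=\gamma e+\Big\{\sum_{k\ge n}\nu_kx_k:\ \nu_k\ge0,\ \sum_{k\ge n}\nu_k=1\Big\}\subset\gamma e+Q.$$
These sets are bounded, decrease with $n$, and are stable under countable convex combinations.

*Step 1.* Consider the gauge $\varphi(w):=\inf\{s>0:f(w/s)\le1\}$. It is sublinear, it satisfies $\varphi\le\max\{1,f\}$, and $\varphi(w)<s$ implies $f(w/s)\le1$. Thus $\operatorname{dom}\varphi=\mathbb R_+D$, and by convexity $\varphi$ is bounded by some $\kappa<+\infty$ on $e+[0,\theta]Q$. We claim that, for every $w\in E_1$,
$$c(w):=\sup\big\{\varphi\big(w+sv-\tfrac\gamma3e\big):v\in E_1,\ 0\le s\le\tau\big\}<+\infty.\tag{4}$$
Cutting off the series that defines $w$, write $w=\gamma e+w^0+s_0q_0$ with $w^0\in\mathbb R_+D$, $0\le s_0\le\tau$ and $q_0\in Q$. For $v=\gamma e+q$ with $q\in Q$,
$$w+sv-\tfrac\gamma3e=w^0+s\gamma e+\tfrac\gamma3\big(e+\tfrac{3s_0}\gamma q_0\big)+\tfrac\gamma3\big(e+\tfrac{3s}\gamma q\big).$$
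Hence $c(w)\le\varphi(w^0)+(\tau+2/3)\gamma\kappa$, which proves (4). In particular $E_1\subset\mathbb R_+D$.

*Step 2.* The directional derivative $\psi:=f'(0;\cdot)$ is positively homogeneous, satisfies $0\le\psi\le f$, and is finite on $E_1$. Let $m:=\inf_{E_1}\psi\geq0$, and choose $w_1\in E_1$ with $\psi(w_1)<m+\eta\tau/8$. Then choose $\lambda>0$ so small that $\lambda\gamma/3\le1/2$ and
$$f(\lambda w_1)<\lambda\big(m+\tfrac{\eta\tau}8\big),\qquad \lambda\big(c(w_1)+\tfrac{\gamma\kappa}3\big)<\delta,\qquad\lambda(1+\tau)\sup_{w\in E_1}\|w\|\le\delta.$$

Every point $y$ of the set $W:=\lambda(w_1+[0,\tau]E_1)$ has $\varphi(y)<\delta$ and $\|y\|\le\delta$. So it belongs to $D$ and satisfies (i). It also satisfies (ii) with $\mu:=\lambda\gamma/3$, because $\varphi(y-\mu e)<\delta\le1-\mu$.

*Step 3.* Put $y_1:=\lambda w_1$ and $\lambda_n:=\lambda\tau2^{1-n}$ for $n\ge2$, so that $\sum_{n\ge2}\lambda_n=\lambda\tau$. For $n\ge2$ define successively
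$$s_n:=\inf_{w\in E_n}\frac{f(y_{n-1}+\lambda_nw)-f(y_{n-1})}{\lambda_n},\qquad y_n:=y_{n-1}+\lambda_nw_n,$$
where $w_n\in E_n$ is chosen so that
$$f(y_n)-f(y_{n-1})\le\lambda_ns_n+\eta2^{-n}\lambda_{n+1}.\tag{5}$$
All the points involved lie in $W$ and $f\ge0$, so each $s_n$ is finite. By convexity,
$$f(y_{n-1}+sw)-f(y_{n-1})\ge s\,s_n\qquad\text{for } w\in E_n,\ s\ge\lambda_n.\tag{6}$$

For $w\in E_2$ we have $y_1+\lambda_2w\in(\lambda+\lambda_2)E_1$, and therefore
$$f(y_1+\lambda_2w)\ge\psi(y_1+\lambda_2w)\ge\lambda m>f(y_1)-\lambda_2\eta/4.$$
Thus $s_2\ge-\eta/4$.

For $n\ge2$ and $w\in E_{n+1}$ we have $y_n+\lambda_{n+1}w\in y_{n-1}+(\lambda_n+\lambda_{n+1})E_n$. So (5) and (6) give
$$f(y_n+\lambda_{n+1}w)-f(y_n)\ge\lambda_{n+1}(s_n-\eta2^{-n}).$$
Hence $s_{n+1}\ge s_n-\eta2^{-n}$, and it follows that $s_n\ge-3\eta/4$ for all $n\ge2$.

*Step 4.* The point $y:=\lim y_n$ belongs to $W$, so (i) and (ii) hold. For $n\geq2$ write $y=y_{n-1}+\Lambda_nv_n$, with $\Lambda_n:=\sum_{k\ge n}\lambda_k$ and $v_n\in E_n$. If $a\in\partial f(y)$, then (6) yields
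$$\Lambda_n\langle a,v_n\rangle\ge f(y)-f(y_{n-1})\ge\Lambda_ns_n.$$
Consequently $\gamma\langle a,e\rangle+\sup_{k\ge n}\langle a,x_k\rangle\ge-3\eta/4$. Finally, (i) gives $f(2y)\le1$, so
$$\langle a,e\rangle\le2f(y+e/2)\le f(2y)+f(e)\le1+f(e).$$
Thus $\gamma\langle a,e\rangle\le\eta/4$, and (iii) follows. □

## 3. Subdifferential of the supremum via norm closures

We return to $f=\sup_tf_t$. The functions $f_t$ are not assumed to be lsc. For $x\in D$ and $\varepsilon>0$ put
$$C_\varepsilon(x):=\operatorname{co}A_\varepsilon(x)+\mathrm N_D(x),\qquad \widehat C_\varepsilon(x):=\operatorname{co}A_\varepsilon(x)+\mathrm N^\varepsilon_D(x).$$
Both sets are contained in the weak\* closed set $\partial_{3\varepsilon}f(x)$. So the inclusions "$\supset$" in (1) and (3) always hold, even with weak\* closures. The quantities
$$\Delta(y):=\sup_{\rho>0}\operatorname{gap}\big(\partial f(y),C_\rho(y)\big),\qquad\widehat\Delta(y):=\sup_{\rho>0}\operatorname{gap}\big(\partial f(y),\widehat C_\rho(y)\big)$$
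measure how far the formulae are from reaching even one subgradient at $y$.

We first move the data from a nearby point to the reference point.

**Lemma 3.1.** *Suppose that $f(0)=0\le f$, $0<\delta\le1/2$ and $f(y/\delta)\le1$. Then, for $0<\rho\le\delta$,*
$$A_\rho(y)\subset A_{6\delta}(0),\qquad \mathrm N_D^\rho(y)\subset\mathrm N_D^{2\rho}(0),\qquad \mathrm N_D(y)\subset\mathrm N_D(0).$$

**Proof.** Let $t\in T_\rho(y)$ and $b\in\partial_\rho f_t(y)$. Since $f(y)\ge0$,
$$f_t(x)\ge\langle b,x-y\rangle-2\rho\quad\text{for all }x\in X.$$
Taking $x=y/\delta$ gives $(1/\delta-1)\langle b,y\rangle\le2$, so $\langle b,y\rangle\le4\delta$. Hence $f_t\ge\langle b,\cdot\rangle-6\delta$. As $f_t(0)\le0$, this shows that $t\in T_{6\delta}(0)$ and $b\in\partial_{6\delta}f_t(0)$.

If $v\in\mathrm N^\rho_D(y)$, the same test point gives $\langle v,y\rangle\le2\delta\rho\le\rho$. So $\langle v,x\rangle\le2\rho$ for $x\in D$. This argument also works for $\rho=0$. □

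The following is the main result. Upper limits include the value at $y=z$ when that point is admissible.

**Proposition 3.2.** *Let $\{f_t:t\in T\}$ be a family of convex functions on a Banach space, with supremum $f$. Let $z\in D$, $u\in\partial f(z)$ and $\varepsilon>0$.*

*(a) If (S) holds and $f$ is relatively continuous, then*
$$d\big(u,C_\varepsilon(z)\big)\le\limsup_{y\to z,\ y\in\operatorname{ri}D}\Delta(y).\tag{7}$$

*(b) If (S) holds and $f$ is lsc, then*
$$d\big(u,\widehat C_\varepsilon(z)\big)\le\limsup_{y\to z,\ y\in D}\widehat\Delta(y).\tag{8}$$

*(c) Statements (a) and (b) hold without (S) if all the sets $C$ and $\widehat C$, including those in the definitions of $\Delta$ and $\widehat\Delta$, are replaced by their weak\* closures.*

**Proof.** *Step 1.* Replacing $f_t$ by $f_t(z+\cdot)-f(z)-\langle u,\cdot\rangle$, we may assume that $z=0$, $u=0$ and $f(0)=0\le f$. We treat the two inequalities together by setting
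$$(G,Y,F_\rho):=(\mathbb R_+D,\operatorname{ri}D,C_\rho)\ \text{ for (7)},\qquad(G,Y,F_\rho):=(D,D,\widehat C_\rho)\ \text{ for (8)}.$$
Let $A:=\operatorname{co}A_\varepsilon(0)$ and $G^\circ:=\{v\in X^*:\sigma_G(v)\le1\}$. In both cases $F_\varepsilon(0)=A+\varepsilon G^\circ$. We write $\widetilde F_\rho$ for $F_\rho$ in (a) and (b), and for $\operatorname{cl}^*F_\rho$ in (c).

Let $\alpha:=d(0,\widetilde F_\varepsilon(0))$, and let $\beta$ be the right-hand side of the inequality to be proved. We may assume $\beta<+\infty$. Fix $\eta>0$, and choose $0<\delta\le\min\{1/2,\varepsilon/6\}$ such that
$$\operatorname{gap}\big(\partial f(y),\widetilde F_\rho(y)\big)\le\beta+\eta\qquad\text{for } y\in Y\cap\delta\mathbb B,\ \rho>0.\tag{9}$$
By Lemma 3.1,
$$F_\rho(y)\subset A+2\rho G^\circ\subset F_\varepsilon(0)\qquad\text{if } f(y/\delta)\le1,\ 0<\rho\le\delta.\tag{10}$$
Applying (9) and (10) to a small positive multiple of a point of $Y$ shows that $A\ne\emptyset$. So $\alpha$ is finite. We shall prove that $\alpha\le\beta+5\eta$, and for this we may assume $\alpha>\eta$.

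*Step 2.* Separating $\widetilde F_\varepsilon(0)$ from the ball $(\alpha-\eta)\mathbb B^*$, we obtain $\xi\in X^{**}$ with $\|\xi\|=1$ and
$$\langle\xi,c\rangle\le-\alpha+\eta\quad\text{for all }c\in\widetilde F_\varepsilon(0).$$
In (c) we can take $\xi\in X$, since the first set is weak\* closed and the ball is weak\* compact.

As $A\ne\emptyset$, the functional $\xi$ is bounded above on $G^\circ$ by some $j>0$. By homogeneity, $\langle\xi,v\rangle\le j\sigma_G(v)$ for all $v\in X^*$. Put $P:=\mathbb B\cap jG$. Since $\langle\xi,c\rangle\le j\sigma_G(v)+\|c-v\|$ for all $c$ and $v$, (F1) gives $\xi\le\sigma_P$. Equivalently,
$$\inf_{x\in P}\langle c,x\rangle\le\langle\xi,c\rangle\quad\text{for all }c\in X^*.\tag{11}$$

*Step 3.* Let $H:=A$ in (a) and (b), and $H:=\widetilde F_\varepsilon(0)$ in (c). We claim that $H$ is covered by an increasing sequence of weak\* compact convex sets $K_n$ on which $\xi\le-\alpha+2\eta$.

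Suppose first that $\xi$ is the weak\* limit of a sequence $(\xi_k)\subset X$. This includes case (c). Then we take
$$K_n:=\{c\in n\mathbb B^*:\langle c,\xi_k\rangle\le-\alpha+2\eta\ \text{ for all }k\ge n\}.$$
Otherwise $T$ is countable, by (S). We then enumerate the sets $\partial_\varepsilon f_t(0)\cap k\mathbb B^*$, for $t\in T_\varepsilon(0)$ and $k\in\mathbb N$, and let $K_n$ be the convex hull of the first $n$ of them. These sets are weak\* compact and their union is $A$. This proves the claim.

After discarding finitely many terms, all the $K_n$ are non-empty. By (F2) and (11), there is $x_n\in P$ with $\langle c,x_n\rangle\le-\alpha+3\eta$ for all $c\in K_n$. Hence $\limsup_n\langle c,x_n\rangle\le-\alpha+3\eta$ for $c\in H$. Moreover $\langle v,x_n\rangle\le j$ for $v\in G^\circ$. So, whenever $f(y/\delta)\le1$ and $0<\rho\le\delta$, (10) yields
$$\limsup_n\langle c,x_n\rangle\le-\alpha+3\eta+2\rho j\quad\text{for all }c\in\widetilde F_\rho(y).\tag{12}$$

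*Step 4.* We check the hypothesis of Proposition 2.1 for the sequence $(x_n)\subset\mathbb B\cap\mathbb R_+D$ and its closed convex hull $Q$.

For (7), the set $Q$ is bounded and lies in the closed affine hull of $D$, which is now a subspace. Relative continuity provides $e\in\operatorname{ri}D$ and $\theta>0$ as required.

For (8), it follows from (9) that $\partial f$ is non-empty on $D\cap\delta\mathbb B$. Take $y_0$ and $r_0$ from Lemma 1.1, and $\nu\in\,]0,1[$ with $\nu(\|y_0\|+1/j)\le r_0$. Since $Q\subset\mathbb B\cap j\operatorname{cl}D$,
$$(1-\nu)y_0+(\nu/j)Q\subset(\operatorname{cl}D)\cap(y_0+r_0\mathbb B).$$
So $e:=(1-\nu)y_0\in D$ and $\theta:=\nu/j$ are suitable.

Let $y$ be the point given by Proposition 2.1. It lies in $Y\cap\delta\mathbb B$; for (7) this uses property (ii). Let $0<\rho\le\delta$, $a\in\partial f(y)$ and $c\in\widetilde F_\rho(y)$. Since $\|x_n\|\le1$, property (iii) and (12) give
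$$\|a-c\|\ge\limsup_n\langle a,x_n\rangle-\limsup_n\langle c,x_n\rangle\ge\alpha-4\eta-2\rho j.$$
Comparing with (9) and letting $\rho\downarrow0$, we get $\alpha\le\beta+5\eta$. As $\eta$ was arbitrary, $\alpha\le\beta$. □

**Corollary 3.3.** *Assume (S).*

*(a) If $f$ is relatively continuous, the following are equivalent:*

- *(i) formula (1) holds at every $z\in D$;*
- *(ii) $\bigcap_{\varepsilon>0}\operatorname{cl}C_\varepsilon(y)\ne\emptyset$ for every $y\in\operatorname{ri}D$;*
- *(iii) $\Delta=0$ on $\operatorname{ri}D$.*

*(b) If $f$ is lsc, the following are equivalent:*

- *(i) at every $z\in D$, $\partial f(z)\neq\emptyset$ and formula (3) holds;*
- *(ii) $\bigcap_{\varepsilon>0}\operatorname{cl}\widehat C_\varepsilon(y)\ne\emptyset$ for every $y\in D$;*
- *(iii) $\widehat\Delta=0$ on $D$.*

*With weak\* closures throughout, both statements hold without (S).*

**Proof.** In each case (i) implies (ii), because $\partial f(y)\neq\emptyset$ at the points concerned. An element of the intersection in (ii) belongs to $\partial f(y)$, so (ii) implies (iii). Finally, (iii) implies (i) by Proposition 3.2. □

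To obtain a formula at one given point $z$, conditions (ii) or (iii) are needed only near $z$. They can follow from the smoothness of $f$.

**Corollary 3.4.** *Assume (S). If the $f_t$ are lsc, $\operatorname{int}D\ne\emptyset$, and $f$ is Fréchet differentiable on $\operatorname{int}D$, then (1) holds at every $z\in D$, including boundary points.*

**Proof.** For $y\in\operatorname{int}D$ we have $\emptyset\ne A_\rho(y)\subset\partial_{2\rho}f(y)$. Each $b$ in the last set satisfies $\|b-f'(y)\|\le(\omega(s)+2\rho)/s$ for small $s>0$, where $\omega(s)=o(s)$ bounds the Taylor remainder on $y+s\mathbb B$. Since $C_\rho(y)$ increases with $\rho$, letting $\rho\downarrow0$ and then $s\downarrow0$ gives $\Delta(y)=0$. □

The last example of this section shows that the estimates are sharp.

**Example 3.5.** On the space $X=c$ of convergent sequences, let $f_n(x):=x_n$. Then $f$ is $1$-Lipschitz, and the functional $u(x):=\lim x_n$ belongs to $\partial f(0)$. The set $C_\varepsilon(0)=\widehat C_\varepsilon(0)$ is the convex hull of the coordinate functionals, and each of its elements is at distance $2$ from $u$. Also $\Delta=\widehat\Delta\le2$ everywhere, since the sets involved are non-empty subsets of $\mathbb B^*$.

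Hence both sides of (7) and (8) equal $2$, and no factor smaller than $1$ can be put on the right. Moreover $\Delta$ vanishes on the dense open set $\{x: f(x)>u(x)\}$, where the supremum is attained. So the conditions of Corollary 3.3 cannot be checked on a dense open set only.

## 4. Subdifferential of an attained supremum

Put $T(y):=\{t\in T:f_t(y)=f(y)\}$. The next result uses no topology on $T$, and part (b) puts no condition on the domain.

**Corollary 4.1.** *(a) Assume (S). If $f$ is finite and continuous at some point, and $T(y)\ne\emptyset$ for all $y\in\operatorname{int}D$, then (1) holds at every $z\in D$.*

*(b) Assume that $f$ is lsc and that*
$$\bigcup_{t\in T(y)}\partial f_t(y)\ne\emptyset\quad\text{for every }y\in D.\tag{13}$$
*Then, for every $z\in D$,*
$$\partial f(z)=\bigcap_{\varepsilon>0}\operatorname{cl}^*\big(\operatorname{co}A_\varepsilon(z)+\mathrm N_D^\varepsilon(z)\big).$$
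*Under (S), formula (3) holds as well. These conclusions apply in particular when the $f_t$ are real-valued and continuous and the supremum is attained on $D$.*

**Proof.** If $t\in T(y)$, then $\partial f_t(y)\subset C_\varepsilon(y)\subset\widehat C_\varepsilon(y)$ for all $\varepsilon>0$. In (a), such an $f_t$ is finite at $y\in\operatorname{int}D$ and bounded above near $y$, so $\partial f_t(y)\ne\emptyset$. Both parts now follow from Corollary 3.3. □

For separable spaces and unrestricted index sets, the assumption on $X$ is optimal.

**Proposition 4.2.** *For a separable Banach space $X$, the following are equivalent:*

*(i) $X$ contains no isomorphic copy of $\ell_1$;*

*(ii) (7) holds for every family with relatively continuous supremum, and (8) holds for every family with lsc supremum;*

*(iii) (1) holds at $z=0$ for every family of continuous linear functions whose supremum is attained at each point of $X$.*

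**Proof.** By (F3), (i) implies (S), and hence (ii). A supremum as in (iii) is finite and lsc, hence continuous, and it has $\Delta=0$. So (ii) implies (iii).

If (i) fails, take a set $K$ as in (F4) and the family $\operatorname{ext}K$ of its extreme points. The supremum is $\sigma_K$. It is attained everywhere, by the Krein–Milman theorem applied to the faces of $K$. But $\partial\sigma_K(0)=K$, whereas $\operatorname{cl}C_\varepsilon(0)=\operatorname{cl}(\operatorname{co}(\operatorname{ext}K))\ne K$. So (iii) fails. □

The following two examples use countable lsc families on the Hilbert space $X=\mathbb R\times\ell_2$. Points are written $(s,x)$, the $e_n$ are the unit vectors of $\ell_2$, and $w:=(1,0)$.

**Example 4.3.** *The set $\mathrm N^\varepsilon_D(z)$ cannot be replaced by $\mathrm N_D(z)$ in Corollary 4.1(b).* Let
$$D:=\Big\{(s,x):|x_n|\le8^{-n}\ \text{for all } n\geq1,\ \ s=\sum_n2^nx_n\Big\}.$$
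This set is compact, convex and symmetric. Its span contains the points $(1,2^{-n}e_n)$, which converge to $w$. So the span is dense and $\mathrm N_D(0)=\{0\}$.

Consider the family consisting of $\mathrm I_D-1$ and the linear functions $\pm4^nx_n-s$. On $D$ we have $4^nx_n\to0$ and $s\le\max_n4^n|x_n|$. Hence $f\ge0=f(0)$, and (13) holds. Thus $0\in\partial f(0)$. However, for $\varepsilon<1$ every element of $C_\varepsilon(0)$ takes the value $-1$ at $w$, so (1) fails.

**Example 4.4.** *It is not enough to require (13) at the points where $f$ is subdifferentiable.* Put $S_n(x):=\sum_{k\le n}2^kx_k$, and consider the closed convex cone
$$\Gamma:=\{(s,x):x_n\ge0,\ S_n(x)\le s\ \text{ for all }n\geq1\}.$$
On $\Gamma$ let $S:=\lim S_n$. Define
$$h_0:=\mathrm I_\Gamma-1,\qquad h_n(s,x):=n^2\big(s-2S_n(x)\big)+ns-1\quad(n\ge1),\qquad h:=\sup_{n\ge0}h_n.$$
At a non-zero point of $\Gamma$, $h_n\to-\infty$ if $s<2S(x)$, and $h_n\to+\infty$ otherwise. Hence the family $\{h_n\}$ satisfies (13) on the cone
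$$D:=\operatorname{dom}h=\{0\}\cup\{(s,x)\in\Gamma:s<2S(x)\}.$$

Now add the linear functions $g_n:=2S_n-s$, $n\geq1$. The new supremum $f$ has the same domain $D$, on which $f=\max\{h,2S-s\}\ge0=f(0)$. So $0\in\partial f(0)$. Since $(1,2^{-n}e_n)\in D$, we have $w\in\operatorname{cl}D$. Since $D$ is a cone, $\mathrm N^\varepsilon_D(0)=\mathrm N_D(0)$. Therefore, for $\varepsilon<1$, every element of $\widehat C_\varepsilon(0)$ is at most $-1$ at $w$, and (3) fails.

Let $y=(s,x)\in D$ be a point where the union in (13) is empty. Then $f(y)=2S(x)-s>h(y)$, and $x$ has infinite support. Put $y^k:=(s,x-x_ke_k)\in\Gamma$. We have $h_n(y^k)=h_n(y)$ for $n<k$. For large $k$ and all $n\ge k$,
$$h_n(y^k)\le n^2\big(s-2S_{k-1}(x)\big)+ns-1\le-1.$$
As $2^kx_k\to0$, it follows that $f(y^k)=f(y)-2^{k+1}x_k$ for large $k$. A subgradient $a$ at $y$ would then satisfy $\langle a,(0,e_k)\rangle\ge2^{k+1}$ for infinitely many $k$. Hence $\partial f(y)=\emptyset$.

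On this domain, (3) holds for all lsc families satisfying (13), but not for all lsc families. So Corollary 4.1(b) cannot be deduced from a condition on the domain alone.

## 5. Relation with the classical formulae

We first check that Corollary 3.3 contains Propositions 4.1 and 4.3 of [7]. The following statement is known (see [8]).

**Corollary 5.1.** *If $f$ is relatively continuous and $\operatorname{cl}f=\sup_t\operatorname{cl}f_t$, then $\partial f(z)=\bigcap_{\varepsilon>0}\operatorname{cl}^*C_\varepsilon(z)$ for every $z\in D$.*

**Proof.** Let $y\in\operatorname{ri}D$ and $0<\rho\le1$. Since $f(y)=\operatorname{cl}f(y)$, some $f_t$ has a continuous affine minorant whose value at $y$ exceeds $f(y)-\rho$. Its slope $b$ belongs to $A_\rho(y)\subset\partial_2f(y)$.

Let $M$ be the closed span of $D-y$. By relative continuity, $\|b|_M\|\le k$ for some $k$ independent of $\rho$. As $\mathrm N_D(y)=M^\perp$, the Hahn–Banach theorem shows that $C_\rho(y)$ meets $k\mathbb B^*$. By weak\* compactness, $\bigcap_\rho\operatorname{cl}^*C_\rho(y)\ne\emptyset$, and the weak\* version of Corollary 3.3(a) applies. □

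In $\mathbb R^p$ the closure condition holds under the hypotheses of both propositions of [7]; for the second one, see [16, Theorem 9.4].

We end with a formula of Valadier type (compare [19], [3] and [16, Theorem 25.6]). It uses just one exact subgradient, chosen arbitrarily, at each nearby point.

**Corollary 5.2.** *Assume that $f$ is lsc and that (13) holds. For each $y\in D$ choose $a(y)\in\bigcup_{t\in T(y)}\partial f_t(y)$. For $z\in D$ put*
$$V_\varepsilon(z):=\{a(y):y\in D,\ \|y-z\|\le\varepsilon,\ f(y)+\langle a(y),z-y\rangle\ge f(z)-\varepsilon\}.$$
*Then*
$$\partial f(z)=\bigcap_{\varepsilon>0}\operatorname{cl}^*\big(\operatorname{co}V_\varepsilon(z)+\mathrm N_D^\varepsilon(z)\big).$$
*If $X$ is weak\* sequentially dense in $X^{**}$, the norm closure may be used.*

**Proof.** The inclusion "$\supset$" follows from $V_\varepsilon(z)\subset\partial_\varepsilon f(z)$. For the converse, fix $\varepsilon>0$ and put $U:=z+\varepsilon\mathbb B$. Consider the family formed by $f+\mathrm I_U-1$ and the affine functions $f(y)+\langle a(y),\cdot-y\rangle$, $y\in D\cap U$. Its supremum is $f+\mathrm I_U$, and it satisfies the hypotheses of Corollary 4.1(b).

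For $0<\rho<\min\{1,\varepsilon\}$, the set $A_\rho(z)$ of this family is contained in $V_\varepsilon(z)$. Also, by (F1),
$$\mathrm N^\rho_{D\cap U}(z)\subset\mathrm N^\varepsilon_D(z)+(\rho/\varepsilon)\mathbb B^*.$$
So every element of $\partial f(z)=\partial(f+\mathrm I_U)(z)$ lies within distance $\rho/\varepsilon$ of the relevant closure of $\operatorname{co}V_\varepsilon(z)+\mathrm N_D^\varepsilon(z)$. Letting $\rho\downarrow0$ completes the proof. □
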